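\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\floatname{algorithm}{Policy}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\algo}{\textsc{Nest}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}

\title{Teaching Any Rational Crowd from Polynomially Many Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many correctly labeled examples does it take to train a crowd until its vote is right on every item of a data set? For a hypothesis class of VC dimension $d$, the best bound that is independent of the data set and of the workers' priors has been exponential in $d$. We prove a polynomial bound. Suppose that each worker adopts her favorite hypothesis among those that agree with her lesson. The preferences are arbitrary and may differ between workers. Then lessons drawn from one set of $\widetilde O(d^3/\eps)$ examples leave at most an $\eps$ fraction of the crowd wrong on each item. The teacher need not know the preferences of individuals if votes are weighted by a short test, and in this form the result covers the noise-tolerant learners of Singla et al.\ with any priors. Two lower bounds show that these hypotheses are needed. For workers who are consistent but follow no fixed preference, $2^d-1$ examples can be necessary, so the exponential bound of Moran and Yehudayoff is tight for them up to a factor $O(d)$. Without tailored lessons or weighted votes, $2^{\Omega(\sqrt d)}$ examples can be necessary even for workers with fixed preferences.
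\end{abstract}

\section{Introduction}\label{sec:introduction}

\citet{singla14} proposed to improve crowdsourced labels by training the workers before they start. In their model, a worker arrives with a prior over hypotheses and revises her guess as she sees labeled examples. They gave a greedy teacher that competes with the best lesson. This leaves open how much teaching material a task requires in the first place. For a single lesson the answer is discouraging. Already in VC dimension one, a worker with an unlucky prior may need to see the whole data set before she stops making mistakes.

However, the output of a crowdsourcing task is a vote. Individual mistakes are harmless if no item attracts too many of them, and the teacher can spread them out by giving different lessons to different workers. This leads to the question studied here: \emph{is there always a small set of examples from which the crowd can be taught to vote correctly on everything?} We call such a set a \emph{gold set}. Its size should depend only on the VC dimension $d$. It should not depend on the number of items or hypotheses, or on what the workers believe beforehand.

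The argument of \citet{moran16} gives a gold set of size $O(d2^d)$. It was designed for sample compression, and \citet{cai26} recently reduced the size of compression schemes to $O(d^2\log^2d)$. Their scheme does not give a gold set. It takes a vote among hypotheses fitted to \emph{all realizable labelings} of the retained points. All but one of these labelings are false, so a teacher running the scheme would have to lie to the workers.

We show that truthful teaching is also polynomial, provided that each worker is \emph{rational}, meaning that she chooses among hypotheses according to a fixed ranking. We also show what goes wrong without this assumption. For constant error, the results are as follows.

\begin{center}
\begin{tabular}{llll}
\hline
Workers & Teacher's means & Worst-case gold set & \\
\hline
rational & tailored lessons, plain vote & $O(d^3\log^3 d)$ & Theorem~\ref{thm:main}\\
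rational & random lessons, weighted vote & $O(d^3\log^3 d)$ & Theorem~\ref{thm:test}\\
only consistent & tailored lessons, weighted vote & at least $2^d-1$ & Theorem~\ref{thm:erm}\\
rational & random lessons, plain vote & $2^{\Omega(\sqrt d)}$ & Theorem~\ref{thm:plain}\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:main} is the main result. It does not settle the conjecture that compression to $O(d)$ examples is always possible, and as a bare compression bound it is weaker than that of Cai et al.\ by a factor of about $d$. What it adds is that the decoding is done by workers whom the teacher did not design, who disagree with one another, and who see only true labels.

\section{Background and Teaching Process}\label{sec:protocol}

\subsection{The domain and the teaching protocol}

Let $\X$ be a finite set of items with labels $y(x)\in\{-1,1\}$ known to the teacher. Let $\Hyp$ be a finite class of real-valued hypotheses, where $h$ predicts $\sgn(h(x))\in\{-1,1\}$. The \emph{mistake set} of $h$ is
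\[
M(h)=\{x\in\X:\sgn(h(x))\ne y(x)\}.
\]
We assume that some $h^*\in\Hyp$ has $M(h^*)=\emptyset$ and that the class has VC dimension at most $d\ge1$. Equivalently, the family of mistake sets has VC dimension at most $d$. Logarithms are to base two.

The teacher first chooses a gold set $G\subseteq\X$. Each worker then receives a \emph{lesson} $A\subseteq G$ with its true labels, and settles on a hypothesis. We say that $h$ is \emph{consistent} with $A$ if $M(h)\cap A=\emptyset$. The goal is that, for \emph{every} $x\in\X$, a random worker is wrong on $x$ with probability at most $\eps$. If $\eps\le1/3$, then by Hoeffding's inequality the majority of $O(\log|\X|)$ independent workers labels all of $\X$ correctly with high probability.

\subsection{Existing teaching models}\label{sec:related}

\paragraph{Teaching one learner:}
\citet{goldman95} require a lesson to rule out every competitor of the target. The length of such a lesson is not bounded in terms of $d$. In recursive and preference-based teaching \citep{zilles11,gao17}, the learner ranks the hypotheses, and $O(d^2)$ examples suffice \citep{hu17}. Sequential learners with richer preferences need $O(d)$ examples \citep{mansouri19}. In these bounds the preferences are chosen to suit the teacher. \citet{singla14} take the learner's prior as given, and \citet{dasgupta19} treat the learner as a black box. Their general guarantees are relative to an optimal lesson, which may itself be long.

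\paragraph{Teaching by majority vote:}
Boosting \citep{freund95} yields a gold set of size $O(d\log|\X|)$. \citet{moran16} replace $\log|\X|$ by the dual VC dimension, which is less than $2^{d+1}$. Their argument applies to any learner that returns a consistent member of $\Hyp$. \citet{chernikov26} shows that a single consistent member of $\Hyp$ can be recovered from a compression of size $2^{O(d)}$, using a specially built decoder.

The closest work is that of \citet{cai26}. They fix one order on $\Hyp$, split $\Hyp$ into cells according to the labels on a small set, and represent each cell by its first member. To find the set, they repeatedly move a distribution over hypotheses toward the front of the order, using a maximal lottery \citep{fishburn84} under a slowly growing error budget. They read off new points from the dual multipliers. This step, our Lemma~\ref{lem:lottery}, is theirs. So is the plan of ending the process by Sauer's lemma and then applying multiplicative weights.

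Their measure of progress is the entropy of the cells. It is preserved because a hypothesis must keep the mistakes of its cell. A truthful lesson can forbid a mistake but cannot require one, so this invariant is not available to us. We show that the worker's own preference can take its place.

\section{Model of the Learner}\label{sec:learner}

A \emph{rational worker} $w$ has a linear order $\prec_w$ on $\Hyp$, in which earlier means preferred. After the lesson $A$ she adopts
\[
f_w(A)=\text{the $\prec_w$-first hypothesis consistent with $A$}.
\]
A \emph{rational crowd} is a probability distribution over such orders. Nothing is assumed about the orders, and $h^*$ may come last in all of them. The teacher knows the distribution.

A learner who samples from a prior $P_0$ conditioned on consistency, with $P_0(h^*)>0$, is a rational crowd by herself. To see this, give each $h$ an independent exponential clock of rate $P_0(h)$ and order the hypotheses by their ringing times, with hypotheses of rate zero last. The first member of any set $V\ni h^*$ then has law $P_0(\cdot\mid V)$.

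The \emph{noise-tolerant learner} of \citet{singla14} has a prior $P_0$ and a parameter $\alpha>0$. She starts from a hypothesis drawn from $P_0$. She keeps her hypothesis if it is right on the next example $x_t$. Otherwise she redraws it from $Q_t/Z_t$, where
\[
Q_t(h)=P_0(h)\prod_{s\le t:\;x_s\in M(h)}\frac1{1+\exp(-\alpha h(x_s)y(x_s))},\qquad Z_t=\sum_{h}Q_t(h).
\]
Repeating a lesson reduces this learner to the previous one.

\begin{lemma}\label{lem:noise}
Suppose that a noise-tolerant learner is shown each example of $A$ at least $r$ times, and no other examples. Then the law of her hypothesis is within total variation distance $2^{-r}/P_0(h^*)$ of $P_0$ conditioned on consistency with $A$.
\end{lemma}

We prove this from the transition rule. We do not use Lemma~1 of \citet{singla14}, which identifies the law of the hypothesis with $Q_t/Z_t$, because that identity fails for finite $\alpha$. With two equally likely hypotheses and one example that refutes one of them, the refuted one ends with half of its mass under $Q_1/Z_1$.

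\section{Teaching Algorithm}\label{sec:teacher}

We begin with what a gold set must cost even for a single rational worker.

\begin{proposition}\label{prop:easy}
For all $d\ge1$ and $0<\eps\le1/2$, there are a class of VC dimension at most $d$ and a rational worker for whom error at most $\eps$ on every item requires $|G|\ge d/\eps-d$.
\end{proposition}

The difficulty in proving an upper bound is that the worst item depends on $G$. By the minimax theorem, a suitable random lesson of $\widetilde O(d/\eps)$ examples is good for each fixed item. Once a few such lessons have been collected into a gold set, however, some item may defeat all of them.

Our policy, \algo, keeps a random \emph{intended hypothesis} $h_t$ and a lesson $A_t$ for each worker. The first intention is $h^*$. It is accurate, but the worker may prefer something else. The \emph{candidates}
\begin{equation}\label{eq:cand}
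C_t=\{b\in\Hyp:\ b\preceq_w h_t\ \text{ and }\ M(b)\cap A_t=\emptyset\}
\end{equation}
are the consistent hypotheses that she likes at least as much as $h_t$. In each round the teacher gives up a little accuracy, moves the intention toward her preference, and extends the lesson. When only one candidate remains, the lesson produces the intended hypothesis.

For a distribution $q$ on an ordered set, define the \emph{quantile} of an element $b$ by
\[
r^q(b)=q(\{h:h\prec b\})+\tfrac12q(b).
\]
The next lemma is the lottery step of \citet{cai26}, stated for candidate sets that may overlap and carry different orders.

\begin{lemma}\label{lem:lottery}
Let $\theta$ be a random index that takes finitely many values, each with positive probability. For each value, let $C_\theta\subseteq\Hyp$ be linearly ordered and let $g_\theta\in C_\theta$. Suppose that $\Pr[x\in M(g_\theta)]\le\beta$ for all $x\in\X$, and let $\delta>0$. Then there are distributions $q_\theta$ on $C_\theta$ and one nonnegative measure $\mu$ on $\X$ such that:
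\begin{enumerate}
\item[(a)] $\Pr_{\theta,\,h\sim q_\theta}[x\in M(h)]\le\beta+\delta$ for all $x\in\X$;
\item[(b)] $\mu(\X)\le1/(2\delta)$;
\item[(c)] every $h\in\supp q_\theta$ minimizes $r^{q_\theta}(b)+\mu(M(b))$ over $b\in C_\theta$.
\end{enumerate}
\end{lemma}

Call a subset of $\X$ a \emph{net} for $\mu$ if it meets every set $M(b)\setminus M(h)$, with $b,h\in\Hyp$, whose $\mu$-measure is at least $1/4$. Policy~\ref{alg:nest} alternates between lotteries and nets. It works with the whole distribution of histories, so the measures $\mu_t$ and the sets $G_t$ are not random. All rounds are computed before any worker is taught.

\begin{algorithm}[t]
\caption{Teaching Policy \algo}\label{alg:nest}
\begin{algorithmic}[1]
\STATE \textbf{Input:} items $\X$, class $\Hyp$, rational crowd, error $\eps$, number of rounds $n$.
\STATE Let $w$ be a random worker. Set $\delta\gets\eps/(2n)$, $h_0\gets h^*$ and $A_0\gets\emptyset$.
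\FOR{$t=1,\dots,n$}
\STATE Apply Lemma~\ref{lem:lottery} to the history $\theta=(w,h_1,\dots,h_{t-1})$, with $C_\theta=C_{t-1}$ ordered by $\prec_w$, with $g_\theta=h_{t-1}$ and with $\beta=(t-1)\delta$. Obtain $(q_\theta)$ and $\mu_t$.
\STATE Let $G_t$ be a smallest net for $\mu_t$.
\STATE Extend the history by $h_t\sim q_\theta$, and set $A_t\gets A_{t-1}\cup(G_t\setminus M(h_t))$.
\ENDFOR
\STATE \textbf{Output:} gold set $G=G_1\cup\dots\cup G_n$, and random lesson $A_n$ for worker $w$.
\end{algorithmic}
\end{algorithm}

\subsection{Polynomial Guarantees}\label{sec:guarantees}

\begin{theorem}\label{thm:main}
Fix $0<\eps\le1/2$, a class of VC dimension at most $d$, and any rational crowd. For a suitable $n=O(d\log(d/\eps))$, Policy~\ref{alg:nest} returns a gold set of size
\[
|G|=O\!\left(\frac{d^3}{\eps}\log^3\frac{d}{\eps}\right)
\]
and lessons $A_n\subseteq G$ such that $\Pr[x\in M(f_w(A_n))]\le\eps$ for every $x\in\X$. The implied constants are absolute.
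\end{theorem}

By Proposition~\ref{prop:easy}, the dependence on $\eps$ is optimal up to logarithms. The proof uses only the family of mistake sets. It therefore applies to any number of labels and to any zero--one loss whose mistake sets have VC dimension at most $d$.

The proof traps the final intention $h_n$ from both sides in every round. The lesson prevents its quantile from falling much below that of $h_t$. The relation $h_n\preceq_w h_t$ prevents it from being higher. Consequently, the mistakes of $h_n$ on $G$ reveal the random quantile of $h_t$ to within $1/4$, even though no particular mistake was ever enforced. Each round that leaves several candidates thus reveals one bit, and Sauer's lemma allows only $d\log(|G|+1)$ bits. The full proof is in the supplementary material.

In Theorem~\ref{thm:main} the law of the lesson depends on the worker's order, which is usually hidden. A common crowdsourcing practice removes the need to know it. A \emph{test} is a sequence of items, possibly with repetitions, that the worker answers without feedback. If she gets $j$ of them wrong, her vote has weight $2^{-j}$. The \emph{weighted error} on $x$ is the expected weight of a wrong vote on $x$ divided by the expected weight of a vote. Put
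\[
\Sigma_G=\{M(h)\cap G:h\in\Hyp\}.
\]

\begin{theorem}\label{thm:test}
In the setting of Theorem~\ref{thm:main}, there are a gold set $G$ of size $O(d^3\eps^{-1}\log^3(d/\eps))$ and a test of length $O(d\eps^{-1}\log(d/\eps))$ with the following property. Give each worker the lesson $G\setminus\sigma$, where $\sigma\in\Sigma_G$ is uniform and independent of the worker. Then the weighted error is at most $\eps$ on every item, and the expected weight of a vote is at least $|\Sigma_G|^{-2}$.
\end{theorem}

\begin{corollary}\label{cor:noise}
Consider any finite mixture of noise-tolerant learners, with arbitrary parameters $\alpha>0$ and arbitrary priors satisfying $P_0(h^*)\ge p>0$. There are a gold set and a test of the sizes in Theorem~\ref{thm:test} for which the same random lessons, each repeated $O(d\log(d/\eps)+\log(1/p))$ times, give weighted error at most $2\eps$ on every item.
\end{corollary}

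Thus the priors affect how often examples are repeated, but not the bound on how many distinct examples are needed. These results count examples only. We do not claim that \algo\ is computationally efficient, and estimating the weighted vote may require a number of workers exponential in $d\log(d/\eps)$.

\subsection{Teaching Complexity Without Rankings or Tests}\label{sec:lower}

One might expect Theorem~\ref{thm:main} to hold for every learner that returns a consistent hypothesis, as the bound of \citet{moran16} does. It does not.

\begin{theorem}\label{thm:erm}
For every $d\ge2$ there are a class $\Hyp$ of VC dimension at most $d$, a target $h^*\in\Hyp$, and a learner $f$ that always returns a consistent member of $\Hyp$, such that the following holds. For every $G$ with $|G|\le2^d-2$, there is an item $x$ on which $f(A)$ is wrong for all $A\subseteq G$.
\end{theorem}

The crowd is unanimous on $x$, so no choice of lessons or weights can help. The construction gives each item a color and a short list of other colors. The learner picks a color from her lesson that appears on none of its lists, and she errs on the items that list this color. The item that lists all colors of $G$ then defeats every lesson. A digraph with no short cycles, in which every small set is dominated, makes this possible on a finite domain.

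Rationality is not enough by itself either. The teacher must also tailor the lessons or weight the votes.

\begin{theorem}\label{thm:plain}
There is a constant $c>0$ such that, for all sufficiently large $d$, some class of VC dimension at most $d$, some target and some rational crowd have the following property. For every $G$ with $|G|\le2^{c\sqrt d}$, there is an item $x$ such that
\[
\Pr_w[x\in M(f_w(A))]\ge\tfrac9{10}\qquad\text{for all }A\subseteq G.
\]
\end{theorem}

\section{Conclusions}

Every rational crowd can be taught to vote correctly on all items from polynomially many true examples, whatever its members initially prefer. The bound becomes exponential when fixed preferences are dropped. It becomes superpolynomial when the teacher can neither tailor lessons nor weight votes. The optimal exponent in Theorem~\ref{thm:main} lies between one and three and remains open. So does the question of whether a plain vote suffices when all workers sample from one common prior.

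\appendix
\section{Supplementary Material}
\subsection{Proofs}

We use two standard facts about a set family of VC dimension at most $d$. First, it has at most $\sum_{i\le d}\binom mi\le(m+1)^d$ traces on any $m$ points \citep{sauer72}. Second, for every probability measure and every $0<\eta\le1/2$, some set of $O((d/\eta)\log(1/\eta))$ points meets all members of measure at least $\eta$ \citep{haussler87,blumer89}.

The differences $M(b)\setminus M(h)$ have at most $(em/d)^{2d}$ traces on $m\ge d$ points, so their VC dimension is $O(d)$. Apply the second fact to them with $\eta=1/(4\Lambda)$. It follows that every measure of total mass at most $\Lambda$, where $\Lambda\ge2$, has a net of size
\begin{equation}\label{eq:net}
O(d\Lambda\log\Lambda).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $m_t$ be the law of the hypothesis after $t$ examples, and let $J_t$ be the probability of a redraw at step $t$. Then
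\[
m_t(h)=m_{t-1}(h)\,\mathbb I\{x_t\notin M(h)\}+J_tQ_t(h)/Z_t .
\]
Put $S_t=1+\sum_{s=1}^tJ_s/Z_s$. We claim that $m_t(h)\le S_tQ_t(h)$, with equality if $h$ is right on $x_1,\dots,x_t$. This holds for $t=0$. If $x_t\notin M(h)$, then $Q_t(h)=Q_{t-1}(h)$ and both sides grow by $J_tQ_t(h)/Z_t$. If $x_t\in M(h)$, then $m_t(h)=J_tQ_t(h)/Z_t\le S_tQ_t(h)$. The claim follows by induction.

At the end of the lesson, $m_t=S_tP_0$ on the consistent hypotheses. In particular, $S_t\le1/P_0(h^*)$. Every factor in the product defining $Q_t$ is at most $1/2$, so an inconsistent $h$ has $Q_t(h)\le2^{-r}P_0(h)$. The inconsistent hypotheses therefore have total mass at most $2^{-r}/P_0(h^*)$, and the remaining mass is proportional to $P_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
Let $\X=\{1,\dots,m\}$ with $m\ge d/\eps$, and let the mistake sets be all sets of size at most $d$. The worker ranks the $d$-element sets first, in lexicographic order. If $|G|+d>m$, the claimed bound already holds. Otherwise, after any lesson $A\subseteq G$, she errs on the $d$ smallest items outside $A$. These lie among the first $|G|+d$ items, so one of those items has error at least $d/(|G|+d)$.
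\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
Let $\Delta$ be the set of families $q=(q_\theta)$ of distributions on the sets $C_\theta$. Put $e_x(q)=\Pr_{\theta,\,h\sim q_\theta}[x\in M(h)]$, and let $K\subseteq\Delta$ be the polytope on which $e_x\le\beta+\delta$ for all $x$. It contains the family $g$ of point masses at the $g_\theta$. Define
\[
u(q',q)=\E_\theta\,\E_{b\sim q'_\theta}\big[r^{q_\theta}(b)\big].
\]
This function is bilinear, takes values in $[0,1]$, and satisfies $u(q',q)+u(q,q')=1$. By the minimax theorem, some $q\in K$ has $u(q',q)\ge1/2$ for all $q'\in K$. This $q$ satisfies (a).

Since $u(q,q)=1/2$, the minimum of $u(\cdot,q)$ over $K$ is $1/2$. Linear programming duality gives multipliers $\mu(x)\ge0$ such that
\[
L(q'):=u(q',q)+\sum_x\mu(x)\big(e_x(q')-\beta-\delta\big)\ge\tfrac12\qquad\text{for all }q'\in\Delta.
\]
Taking $q'=g$ gives $1/2\le1-\delta\mu(\X)$, which is (b). Since $q\in K$, we have $L(q)\le1/2$, so $q$ minimizes $L$ over $\Delta$. Up to an additive constant,
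\[
L(q')=\E_\theta\,\E_{b\sim q'_\theta}\big[r^{q_\theta}(b)+\mu(M(b))\big].
\]
Each value of $\theta$ has positive probability, so (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that the policy is well defined. We have $h_0\in C_0$. Since $h_t$ is drawn from $C_{t-1}$, it satisfies $h_t\preceq_wh_{t-1}$ and is consistent with $A_{t-1}$. It is also consistent with $G_t\setminus M(h_t)$. Hence
\begin{equation}\label{eq:nested}
h_t\in C_t\subseteq C_{t-1}.
\end{equation}
By induction and Lemma~\ref{lem:lottery}(a),
\begin{equation}\label{eq:error}
\Pr[x\in M(h_t)]\le t\delta\qquad\text{for all }x\in\X.
\end{equation}
The lemma therefore applies in every round, to the histories of positive probability.

\emph{Step 1: a lesson bounds the quantile from below.}
Fix a round $t$ and a history $\theta=(w,h_1,\dots,h_{t-1})$. Write $q=q_\theta$ and $r=r^{q}$. We claim that
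\begin{equation}\label{eq:pin}
h\in\supp q,\quad b\in C_{t-1},\quad M(b)\cap G_t\subseteq M(h)
\qquad\Longrightarrow\qquad r(b)>r(h)-\tfrac14 .
\end{equation}
Indeed, $G_t$ misses $M(b)\setminus M(h)$, so this set has $\mu_t$-measure less than $1/4$. Lemma~\ref{lem:lottery}(c) then gives
\[
r(h)-r(b)\le\mu_t(M(b))-\mu_t(M(h))<\tfrac14 .
\]

\emph{Step 2: a heavy draw finishes the worker.}
Call round $t$ \emph{heavy} if $q(h_t)\ge1/2$, and \emph{light} otherwise. Suppose that it is heavy. Every $b\in C_{t-1}$ with $b\prec_wh_t$ satisfies
\[
r(b)\le r(h_t)-\tfrac12q(h_t)\le r(h_t)-\tfrac14 .
\]
By \eqref{eq:pin}, such a $b$ errs on a point of $G_t\setminus M(h_t)\subseteq A_t$. Thus $C_t=\{h_t\}$, and \eqref{eq:nested} gives $C_n=\{h_n\}$. Since $h_n$ is consistent with $A_n$, the hypothesis $f_w(A_n)$ belongs to $C_n$. Therefore $f_w(A_n)=h_n$ whenever some round is heavy.

\emph{Step 3: a final mistake pattern is compatible with few light draws.}
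Fix $z\subseteq G$, and keep $t$ and $\theta$ fixed. Let $S_\theta(z)$ be the set of all $h\in\supp q$ such that
\begin{enumerate}
\item[(i)] $q(h)<1/2$;
\item[(ii)] $z\cap G_t\subseteq M(h)$;
\item[(iii)] some $b\in C_{t-1}$ has $b\preceq_wh$ and $M(b)\cap G=z$.
\end{enumerate}
We claim that
\begin{equation}\label{eq:half}
q(S_\theta(z))<\tfrac12 .
\end{equation}
If the set has at most one member, this follows from (i). Otherwise let $h$ and $h'$ be its first and last members, and let $b$ witness (iii) for $h$. By (ii) for $h'$, we have $M(b)\cap G_t=z\cap G_t\subseteq M(h')$. Apply \eqref{eq:pin} to $h'$ and $b$, and use $b\preceq_wh$. This gives
\[
r(h)\ge r(b)>r(h')-\tfrac14 .
\]
On the other hand, the definition of the quantile gives
\[
r(h')-r(h)=\tfrac12q(h)+q(\{g:h\prec_wg\prec_wh'\})+\tfrac12q(h')\ge\tfrac12q(S_\theta(z)).
\]
The last two displays prove \eqref{eq:half}.

\emph{Step 4: with high probability, some round is heavy.}
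Suppose that all $n$ rounds are light and that $M(h_n)\cap G=z$. Then $h_t\in S_\theta(z)$ in every round $t$, where $\theta$ is the history before that round. Condition (i) is lightness. Conditions (ii) and (iii), with $b=h_n$, hold because $h_n\in C_t\subseteq C_{t-1}$.

For fixed $z$, the set $S_\theta(z)$ depends only on the history $\theta$. Applying \eqref{eq:half} to each round in turn, the probability that all $n$ draws fall in these sets is at most $2^{-n}$. The set $G$ is not random, so Sauer's lemma leaves at most $(|G|+1)^d$ possible values of $z$. With Step~2, we obtain
\begin{equation}\label{eq:fail}
\Pr[f_w(A_n)\ne h_n]\le(|G|+1)^d\,2^{-n}.
\end{equation}

\emph{Step 5: the parameters.}
By Lemma~\ref{lem:lottery}(b), each $\mu_t$ has mass at most $n/\eps$. By \eqref{eq:net},
\[
|G|=O\!\left(\frac{dn^2}{\eps}\log\frac n\eps\right).
\]
Take $n=\lceil c_0\,d\log(d/\eps)\rceil$. Then $d\log(|G|+1)+\log(2/\eps)=O\big(d\log c_0+d\log(d/\eps)\big)$, which is at most $n$ for a sufficiently large absolute constant $c_0$. The right side of \eqref{eq:fail} is then at most $\eps/2$. By \eqref{eq:error}, every item has error at most $n\delta+\eps/2=\eps$. Substituting $n$ gives the stated size of $G$.
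\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Apply Theorem~\ref{thm:main} with error $\eps/3$, and put $N=|\Sigma_G|\le(|G|+1)^d$. Let $h=f_w(A_n)$ and $\sigma=M(h)\cap G$. Then $A_n\subseteq G\setminus\sigma$, and $h$ is consistent with $G\setminus\sigma$. Hence $f_w(G\setminus\sigma)=h$.

Let $D^*$ be the law of this pair $(w,\sigma)$. Let $D$ be the law in which $\sigma$ is instead uniform and independent of $w$. The two laws have the same marginal on $w$, so $D^*\le N\cdot D$ pointwise.

We now use the weighted majority argument \citep{littlestone94}. For a test of length $m$, let $j(w,\sigma)$ be the number of mistakes that $f_w(G\setminus\sigma)$ makes on it, and let $\Phi_m=\E_D[2^{-j}]$. Since $\E_{D^*}[j]\le m\eps/3$, Jensen's inequality gives
\begin{equation}\label{eq:lower}
\Phi_m\ge\tfrac1N\,\E_{D^*}[2^{-j}]\ge\tfrac1N\,2^{-m\eps/3}.
\end{equation}
Start from the empty test, for which $\Phi_0=1$. While some item has weighted error greater than $\eps$, append it to the test. Each step multiplies $\Phi$ by at most $1-\eps/2\le2^{-2\eps/3}$. Comparing with \eqref{eq:lower}, the process stops at some
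\[
m\le\frac{3\log N}{\eps}=O\!\left(\frac d\eps\log\frac d\eps\right).
\]
At that point every weighted error is at most $\eps$, and \eqref{eq:lower} gives $\Phi_m\ge N^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Replace each prior by its random order from Section~\ref{sec:learner}, and apply Theorem~\ref{thm:test} to the resulting rational crowd. Let $N=|\Sigma_G|$, and let $\Phi\ge N^{-2}$ be the expected weight of a vote. Repeat each lesson $r=\lceil\log(4N^2/(\eps p))\rceil$ times. By Lemma~\ref{lem:noise}, the final hypothesis of a random noise-tolerant learner is within total variation distance $\eps\Phi/4$ of that of a random member of the rational crowd. Weights lie in $[0,1]$, so the weighted error on any item is at most
\[
\frac{\eps\Phi+\eps\Phi/4}{\Phi-\eps\Phi/4}\le2\eps.\qedhere
\]
\end{proof}

The next lemma is due to \citet{anbalagan15}. We include a short direct construction.

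\begin{lemma}\label{lem:digraph}
For every $k\ge1$ there is a finite nonempty set $U$ with a relation ``beats'' that has two properties. Any set of at most $k$ elements is beaten by a common element. There is no directed cycle of length at most $k$.
\end{lemma}

\begin{proof}
Let $B$ be a finite set with more than $k(k+1)^{k-1}$ elements. Let $U$ consist of the functions $u:B\to\{0,\dots,k\}$ such that
\[
|\{i\in B:u(i)\ge a\}|\le(k+1)^{k-a}\qquad\text{for }a=1,\dots,k.
\]
Say that $v$ beats $u$ if $v\ge u-1$ everywhere and some $i$ has $v(i)=k$ and $u(i)=0$.

Given $u_1,\dots,u_k\in U$, choose a coordinate $i$ at which they all vanish. Set $v(i)=k$, and set $v=\max(0,u_1-1,\dots,u_k-1)$ elsewhere. Exactly one value of $v$ equals $k$. For $1\le a<k$, at most $k(k+1)^{k-a-1}+1\le(k+1)^{k-a}$ values are at least $a$. So $v\in U$, and $v$ beats every $u_j$.

Now suppose that $v_j$ beats $v_{j-1}$ for $j=1,\dots,m$, where $m\le k$. Choose $i$ with $v_0(i)=0$ and $v_1(i)=k$. Then $v_m(i)\ge k-(m-1)>0$, so $v_m\ne v_0$.
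\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Let $k=2^d-1$ and take $U$ from Lemma~\ref{lem:digraph}. Call its elements colors. Let
\begin{equation}\label{eq:domain}
\X=\{(v,E):\ v\in U,\ E\subseteq U,\ |E|\le k,\ v\text{ beats every member of }E\}.
\end{equation}
For $x=(v,E)$, write $\col(x)=v$ and $E(x)=E$. The class consists of $h^*$ and, for each $u\in U$, a hypothesis $h_u$ with
\[
M(h_u)=\{x:u\in E(x)\}.
\]
At most $k<2^d$ hypotheses err on any one item. A shattered set of size $d+1$ would require $2^d$ hypotheses that err on each of its items. Hence the VC dimension is at most $d$.

We next define the learner. Fix $u_0\in U$. Put $f(\emptyset)=h_{u_0}$, and put $f(A)=h^*$ if $|A|>k$. If $1\le|A|\le k$, then $\col(A)$ contains no directed cycle. So some $u\in\col(A)$ is beaten by no member of $\col(A)$, and we put $f(A)=h_u$. By \eqref{eq:domain}, no $x\in A$ has $u\in E(x)$, so $f(A)$ is consistent with $A$.

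Finally, let $|G|\le k-1$. Put $E=\col(G)\cup\{u_0\}$, choose a color $v$ that beats all of $E$, and let $x=(v,E)$. For every $A\subseteq G$ we have $f(A)=h_u$ for some $u\in E$. Therefore $f(A)$ errs on $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
For each $k\ge2$ we construct a class of VC dimension $O(\log^2k)$ that defeats all gold sets of size at most $k$. This proves the theorem.

By \citet{erdos63}, there is a tournament on a set $U$ of size $O(k^22^k)$ in which any $k$ elements are beaten by a common element. Define $\X$ by \eqref{eq:domain} using this tournament. Then $\log|\X|=O(k^2)$. Put $m=\lceil\log(20k)\rceil$.

\emph{Chains.}
Let $\gamma$ be a linear order on $U$, extended by a largest element $\infty$. For $A\subseteq\X$ with $|A|\le k$, put $A^0=A$. For $j=1,\dots,m$, let $u_j$ be the $\gamma$-least color in $\col(A^{j-1})$, or $\infty$ if $A^{j-1}$ is empty. Then put
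\[
A^j=\{x\in A^{j-1}:u_j\in E(x)\}.
\]
Write $u(\gamma,A)=(u_1,\dots,u_m)$, and call $\gamma$ \emph{good for $A$} if $A^m=\emptyset$.

Suppose that $\gamma$ is uniformly random, and condition on $u_1,\dots,u_{j-1}$. None of these lies in $\col(A^{j-1})$, and the conditioning is invariant under permutations of $\col(A^{j-1})$. So $u_j$ is uniform in that set whenever the set is nonempty. Every color in $\col(A^j)$ beats $u_j$. In a tournament, a uniformly random vertex is beaten by fewer than half of the vertices on average. Hence $\E|\col(A^m)|\le k2^{-m}\le1/20$, and $\gamma$ is good for $A$ with probability at least $19/20$.

There are at most $(|\X|+1)^k$ choices of $A$. By Hoeffding's inequality and a union bound, there is a list $\Gamma$ of $O(k^3)$ orders such that, for every $A$ with $|A|\le k$, at least $9/10$ of the list is good for $A$.

\emph{The class.}
Besides $h^*$, the class contains a hypothesis $h_{\gamma,u}$ for each $\gamma\in\Gamma$ and each $u\in(U\cup\{\infty\})^m$. Its answer on $(v,E)$ is found by scanning $j=1,\dots,m$. If $v<_\gamma u_j$, stop and answer wrongly. Otherwise, if $u_j\notin E$, stop and answer correctly. Otherwise continue. If the scan reaches the end, answer wrongly.

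Fix $s$ items and an order $\gamma$. As $u_j$ varies, the first test has at most $s+1$ outcome patterns on these items, and the second has at most $sk+1$. The class therefore has at most
\[
1+|\Gamma|\big((s+1)(sk+1)\big)^m
\]
traces on $s$ items. This is less than $2^s$ when $s$ is a sufficiently large constant multiple of $\log^2k$. So the VC dimension is $O(\log^2k)$.

\emph{The crowd.}
A worker is a uniformly random member $\gamma$ of $\Gamma$. She ranks the hypotheses $h_{\gamma,u}$ first, in decreasing lexicographic order of $u$ under $\gamma$. All other hypotheses come after them.

We claim that if $\gamma$ is good for $A$, then she adopts $h_{\gamma,u}$ with $u=u(\gamma,A)$. For $x\in A$, let $j$ be the first index with $x\notin A^j$. The scan on $x$ continues through steps $1,\dots,j-1$ and answers correctly at step $j$. So $h_{\gamma,u}$ is consistent with $A$. Now let $u'$ be lexicographically larger than $u$, with the first difference at position $j$. Then $u_j\ne\infty$, so some $x\in A^{j-1}$ has color $u_j$. The scan of $h_{\gamma,u'}$ on this $x$ reaches step $j$ and answers wrongly. This proves the claim.

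Finally, let $|G|\le k$, and let $x=(v,\col(G))$, where $v$ beats all of $\col(G)$. For $A\subseteq G$, every entry of $u(\gamma,A)$ lies in $\col(G)\cup\{\infty\}$. The scan on $x$ therefore never answers correctly. Thus every worker who is good for $A$ errs on $x$, and these workers form at least $9/10$ of the crowd.
\end{proof}

\end{document}
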